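# GEOMETRIC CONVEXITY AND THE CONVERGENCE OF MISSPECIFIED POSTERIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the models in which the posterior from an independent and identically distributed sample converges under misspecification. Consider a Hellinger closed model in which positive densities are dense, positive true densities at finite Kullback–Leibler divergence from it, and priors that satisfy a Kullback–Leibler condition and a summability condition. The posterior converges for all such truths and priors if and only if the model loses no mass along minimizing sequences and is *geometrically convex*. The latter means that the geometric mean of any two members lies below some member, up to an arbitrarily small $L_1$ error. The condition on mass is automatic for uniformly integrable models. In an arbitrary closed model, a unique pseudo-true density exists and attracts these posteriors for a dense $G_\delta$ set of truths, in a topology that combines the Hellinger distance with the divergence from the model. Existence can nevertheless fail at every Hölder continuous truth, and no Borel condition on the prior characterizes existence at all truths.

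**Key words and phrases:** Chebyshev set, misspecified model, posterior consistency, pseudo-true density, reverse information projection.

## 1. Introduction

The subject of this paper is whether a Bayesian posterior has a limit when the model is wrong. Since Berk (1966), the expected answer has been that it settles on the pseudo-true densities, the members of the model $\mathcal F$ closest to the truth in Kullback–Leibler divergence. For nonparametric models, Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram, and Martin (2015) prove this by assuming that a pseudo-true density exists and is well separated from its competitors. Shalizi (2009) obtains concentration on sets of nearly minimal divergence, which need not be small.

De Blasi and Walker (2013) give a summability condition on the prior under which the posterior concentrates on certain sublevel sets of the $\alpha$-divergence. They stress that the set $\mathcal F_1$ of pseudo-true densities may be large or empty, and that one cannot tell which, because the truth is unknown. Writing $C_\Pi$ for the set of truths at which $\mathcal F_1$ is empty, they ask for which priors $\Pi$ this set is empty. Behind this is a question about the model alone: which property guarantees a limit for the posterior, whatever the truth may be?

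Our main result, Theorem 2, answers this question. It concerns closed models in which positive densities are dense, positive truths at finite divergence, and priors that satisfy the conditions of De Blasi and Walker. There are exactly two obstructions to convergence. One is loss of mass along a minimizing sequence, which cannot occur in a uniformly integrable model. The other is failure of the condition

$$\inf_{h\in\mathcal F}\int\big(\sqrt{fg}-h\big)^+=0\qquad\text{for all }f,g\in\mathcal F,\tag{1.1}$$

which we call *geometric convexity*. We assume no compactness, smoothness, or bound on likelihood ratios. When likelihood ratios are bounded and a prior puts enough mass on small balls, (1.1) is necessary and sufficient for that one prior.

We also study $C_\Pi$ itself. It is meagre for every closed model, in the topology defined before Theorem 3. Yet it can contain all Hölder densities on $[0,1]$, and its emptiness is not a Borel property of the prior. Moreover, existence and uniqueness at a given truth do not imply convergence there. Section 4.3 gives a counterexample to Corollary 1 of De Blasi and Walker (2013). Their Theorem 1 is unaffected, and we use it.

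Two sufficient conditions for a well behaved minimizer are known. For convex models, Li (1999), Lardy, Grünwald, and Harremoës (2024), and Larsson, Ramdas, and Ruf (2025) construct a projection that may have mass less than one. Csiszár and Matúš (2003) treat log-convex models. Both classes satisfy (1.1), which is an approximate form of the concave-likeness of Fan (1953), applied to the log-likelihood.

The idea that a convexity property can be *necessary* comes from the theory of nearest points; see Efimov and Stechkin (1961), Vlasov (1973), and Borwein (2007). Lee, Bartlett, and Williamson (1998) prove a statistical counterpart for squared loss. Versions for Bregman distances are given by Bauschke et al. (2009) in finite dimensions and, under regularity assumptions on the generating function, by Li, Song, and Yao (2010) in Banach spaces. Generic existence of nearest points goes back to Stechkin (1963). We borrow ideas from this literature. Its theorems do not cover our setting, where the divergence is discontinuous and often infinite, and minimizing sequences need not be weakly compact.

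Section 2 sets out definitions and three lemmas. Section 3 contains the main results, Section 4 the examples, and Section 5 some closing comments. The lemmas are proved in the Appendix.

## 2. Notation and Preliminary Results

Let $\Omega$ be the set of densities with respect to a $\sigma$-finite Borel measure on a separable metric space. It is complete and separable under the Hellinger distance $H(f,g)=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$, and $H^2(f,g)\le\|f-g\|_1\le2H(f,g)$. Topological terms refer to $H$ unless we say otherwise. Throughout, $\mathcal F\subseteq\Omega$ is non-empty and closed, and "positive" means positive almost everywhere.

Since the true density will vary, we denote it by $p$, and its distribution by $P$. Put

$$D_E(p,f)=\int_E p\log\frac pf,$$

and write $D(p,f)$ when $E$ is the whole space. Define

$$\delta_1(p)=\inf_{f\in\mathcal F}D(p,f),\qquad \mathcal F_1(p)=\{f\in\mathcal F:D(p,f)=\delta_1(p)\}.$$

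Let $\mathcal P$ be the set of positive $p$ with $\delta_1(p)<\infty$. If $\mathcal F$ is the support of $\Pi$, then $C_\Pi=\{p:\delta_1(p)<\infty,\ \mathcal F_1(p)=\emptyset\}$. Since $\int(f/p)\,dP\le1$, the functions $\{\log(f/p)\}^+$, $f\in\Omega$, are uniformly $P$-integrable. We use this repeatedly with Fatou's lemma.

Let $X_1,X_2,\dots$ be independent with density $p$, and let $R_n(f)=\prod_{i\le n}f(X_i)/p(X_i)$. A prior $\Pi$ on $\mathcal F$ has posterior $\Pi_n(df)\propto R_n(f)\Pi(df)$. The posterior *converges at $p$* if there is a non-random $f_*\in\mathcal F$ such that $\Pi_n\{f:H(f,f_*)>\epsilon\}\to0$ a.s. for every $\epsilon>0$.

Call $\Pi$ *summable* if, for all $\alpha\in(0,1)$ and $\epsilon>0$, there is a countable Borel partition $(B_j)$ of $\mathcal F$ into sets of diameter at most $\epsilon$ with

$$\sum_j\Pi(B_j)^\alpha<\infty.\tag{2.1}$$

This is condition (3.10) of De Blasi and Walker (2013), stated for partitions rather than balls, and it is implied by theirs. A discrete prior with geometrically decreasing weights is summable. Call $\Pi$ *admissible at $p$* if it is summable, $\delta_1(p)<\infty$, and

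$$\Pi\{f:D(p,f)<\delta_1(p)+\eta\}>0\qquad\text{for all }\eta>0.\tag{2.2}$$

The support of an admissible prior may be smaller than $\mathcal F$.

For $\alpha\in(0,1)$, let $h_\alpha(p,f)=\int p^{1-\alpha}f^\alpha$ and $d_\alpha=(1-h_\alpha)/\alpha$. Then $d_{1/2}=H^2$, and $d_\alpha\uparrow D$ as $\alpha\downarrow0$. By Hölder's inequality,

$$|h_\alpha(p,f)-h_\alpha(q,g)|\le\|p-q\|_1^{1-\alpha}+\|f-g\|_1^\alpha.\tag{2.3}$$

A finite sample is unlikely to reveal what a density does on a set of very small probability. We therefore work with the relaxed minimum

$$\delta_*(p)=\sup_\alpha\inf_{f\in\mathcal F}d_\alpha(p,f)\le\delta_1(p),$$

which is lower semicontinuous in $p$ by (2.3). When $\delta_*(p)<\infty$, call a sequence $(g_k)$ in $\mathcal F$ *minimizing* if

$$\limsup_k d_\alpha(p,g_k)\le\delta_*(p)\qquad\text{for every }\alpha.$$

Such sequences exist: take $d_{1/k}(p,g_k)<\delta_*(p)+1/k$ for $k\ge2$. Call a sequence of sets $(E_k)$ *exhausting* if $P(E_k)\to1$.

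**Lemma 1.** *For all $p,f,E$, and $\alpha$,*

$$d_\alpha(p,f)\le D_E(p,f)+P(E^c)/\alpha.\tag{2.4}$$

*Hence $\liminf_kD_{E_k}(p,g_k)\ge\delta_*(p)$ whenever $g_k\in\mathcal F$ and $(E_k)$ is exhausting. If $\delta_*(p)<\infty$, then $(g_k)$ is minimizing if and only if $D_{E_k}(p,g_k)\to\delta_*(p)$ for some exhausting $(E_k)$.*

Call $p$ *regular* if $\delta_*(p)<\infty$ and every minimizing sequence converges. Put

$$N_{\alpha,\eta}(p)=\{f\in\mathcal F:d_\alpha(p,f)<\delta_*(p)+\eta\}.$$

Let $U_r$ be the set of $p$ with $\delta_*(p)<\infty$ for which some $N_{\alpha,\eta}(p)$, $\eta>0$, has diameter less than $r$.

**Lemma 2.** *If $\delta_*(p)<\infty$ and $p\notin U_r$, there are two minimizing sequences with $H(g_k,g_k')\ge r/2$ for all $k$. The set of regular densities is $\bigcap_{r>0}U_r$. If $p$ is regular, then $\delta_*(p)=\delta_1(p)$, and $\mathcal F_1(p)$ consists of one density $f_1$, the limit of every minimizing sequence.*

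The next lemma is essentially Theorem 1 of De Blasi and Walker (2013), which extends the argument of Walker (2004).

**Lemma 3.** *If $\Pi$ is admissible at $p$, then $\Pi_n\{f:d_\alpha(p,f)\ge\delta_1(p)+\eta\}\to0$ a.s. for all $\alpha\in(0,1)$ and $\eta>0$. If the posterior converges, its limit belongs to $\mathcal F_1(p)$.*

Finally, $\mathcal F$ *loses mass* if, for some $p\in\mathcal P$, a minimizing sequence converges a.e. to a function with integral less than one. This is excluded by a condition that does not involve the truth:

$$\text{every a.e. limit of members of }\mathcal F\text{ lies below a member of }\mathcal F.\tag{2.5}$$

Indeed, by Lemma 1 and Fatou's lemma, the a.e. limit $g$ of a minimizing sequence has $\int p\log(p/g)\le\delta_*(p)$. If $g\le h\in\mathcal F$, then $D(p,h)\ge\delta_*(p)$ and $p>0$ force $g=h$. By Vitali's theorem, (2.5) holds if $\mathcal F$ is uniformly integrable, by which we mean relatively weakly compact in $L_1$. An integrable envelope suffices.

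## 3. Main Results

We first identify what posterior convergence requires at a single truth.

**Theorem 1.** *If $p$ is regular, the posterior of every prior admissible at $p$ converges to $f_1$. If $p\in\mathcal P$ is not regular, some prior admissible at $p$ has a posterior that does not converge.*

**Proof.** If $p$ is regular, Lemma 2 gives sets $N_{\alpha,\eta}(p)$ of arbitrarily small diameter. They contain $f_1$, and their posterior probabilities tend to one by Lemma 3.

Let $p\in\mathcal P$ be irregular. If $\mathcal F_1(p)$ is empty, put geometric weights on a sequence with $D(p,g_k)\to\delta_1(p)$. This prior is admissible, and by Lemma 3 its posterior has no limit.

If $\mathcal F_1(p)$ contains two densities, give each of them mass $1/2$. As in Berk (1966), the log posterior odds form a non-degenerate random walk with mean zero. Such a walk has upper limit $+\infty$ and lower limit $-\infty$ a.s. (Chung and Fuchs (1951)).

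There remains the case $\mathcal F_1(p)=\{f_1\}$. Take a minimizing sequence with $H(g_k,f_1)\ge r>0$, and sets $E_k$ from Lemma 1. Let $Z_k=\log(g_k/f_1)(X_1)$. The variables $Z_k1\{X_1\in E_k\}$ have uniformly integrable positive parts, and their means tend to $\delta_1(p)-\delta_*(p)\ge0$. They are therefore eventually bounded in $L_1$. Along a subsequence, $Z_k$ converges in law to an integrable $Z$, and $\mathbb EZ\ge0$ by Fatou's lemma. If $Z=0$ a.s., then $g_k/f_1\to1$ in $P$-probability, and Scheffé's lemma contradicts $H(g_k,f_1)\ge r$.

The random walk $S_n$ with steps distributed as $Z$ thus has upper limit $+\infty$. Choose $N_j$ so that

$$\Pr\Big(\max_{j\le n\le N_j}S_n>j\Big)>1-2^{-j}.$$

By convergence in law, the same holds for the walk with steps distributed as $Z_{k_j}$, for some $k_j$. Put mass $1/2$ on $f_1$ and mass $2^{-j-1}$ on $g_{k_j}$, $j\ge1$. This prior is admissible. By the Borel–Cantelli lemma, a.s. for all large $j$, the posterior odds of $g_{k_j}$ to $f_1$ exceed $(e/2)^j$ at some $n\ge j$. So the posterior does not converge to $f_1$, its only possible limit. ∎

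A *selection* is a map $T$ on $\mathcal P$ with $T(p)\in\mathcal F_1(p)$. Call it *stable* if

$$T\big((1-t)p+tq\big)\to T(p)\qquad\text{as }t\downarrow0$$

whenever $p\in\mathcal P$ and $q$ is a density with $q/p$ bounded. For $t<1$, these mixtures belong to $\mathcal P$. Our main result is the following.

**Theorem 2.** *Let $\mathcal F$ be closed, with its positive members dense in it. The following are equivalent.*

*(a) For every $p\in\mathcal P$, the posterior of every prior admissible at $p$ converges.*

*(b) Every $p\in\mathcal P$ is regular.*

*(c) $\mathcal F$ does not lose mass and has a stable selection.*

*(d) $\mathcal F$ does not lose mass and is geometrically convex.*

**Proof.** Theorem 1 shows that (a) and (b) are equivalent.

*(b) implies (c).* Minimizing sequences converge in $L_1$, so no mass is lost. Let $T(p)$ be the unique pseudo-true density. Fix $p$ and $q\le Cp$, and write $f_1=T(p)$ and $g_t=T((1-t)p+tq)$. Optimality of $g_t$ gives

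$$(1-t)\{D(p,g_t)-\delta_1(p)\}\le t\int q\log\frac{g_t}{f_1}\le tC\{\delta_1(p)+2\}.$$

Thus $g_t$ is minimizing at $p$ as $t\downarrow0$, and it converges to $f_1$.

*(c) implies (d).* The map $(f,g)\mapsto\sqrt{fg}$ is continuous into $L_1$, so it is enough to prove (1.1) for positive $f$ and $g$. We look for a truth whose pseudo-true density nearly dominates their geometric mean. Put

$$u=\sqrt{fg},\qquad\rho=\min(f,g),\qquad L_h=\log(h/u).$$

Since $\int\rho\,e^{L_h}\le1$, the functions $L_h^+$ are uniformly integrable for the finite measure with density $\rho$. As $L_f=-L_g$, both of these are in $L_1(\rho)$.

Let $W=\{w\in L_\infty:w\ge1\}$, a complete metric space, and let $p_w=w\rho/\int w\rho$. The ratios $p_w/f$ and $p_w/g$ are bounded. Hence $p_w\in\mathcal P$, and

$$D(p_w,h)=\tfrac12\{D(p_w,f)+D(p_w,g)\}-\int p_wL_h.$$

It follows that

$$\Psi(w)=\sup\Big\{\int w\rho L_h:\ h\in\mathcal F,\ L_h\in L_1(\rho)\Big\}$$

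is finite and is attained at $h=T(p_w)$. It is non-negative because $L_f=-L_g$. It is lower semicontinuous because it is a supremum of continuous linear functionals.

Fix $\epsilon>0$. The variational principle of Ekeland (1974), valid for lower semicontinuous functions bounded below on a complete metric space, gives $w\in W$ with

$$\Psi(w')\ge\Psi(w)-\epsilon\|w'-w\|_\infty\qquad\text{for all }w'\in W.$$

Put $h=T(p_w)$ and $A=\{h<u\}$. If $A$ is null, (1.1) holds for this pair. Otherwise let $h_t=T(p_{w+t1_A})$ for $t>0$. Then

$$\Psi(w)-\epsilon t\le\Psi(w+t1_A)=\int(w+t1_A)\rho L_{h_t}\le\Psi(w)+t\int_A\rho L_{h_t},$$

so $\int_A\rho L_{h_t}\ge-\epsilon$. By stability, $h_t\to h$ as $t\downarrow0$. Uniform integrability of the positive parts and Fatou's lemma give $\int_A\rho L_h\ge-\epsilon$. Therefore

$$\int\rho\,(1-h/u)^+\le\epsilon.$$

Now let $\epsilon\downarrow0$. The functions $(1-h/u)^+$ are bounded by one and tend to zero in $\rho$-measure. Since $\rho>0$ and $u$ is integrable, $\int(u-h)^+\to0$.

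*(d) implies (b).* Let $\mathcal S$ be the set of measurable $g\ge0$ with $\inf_{h\in\mathcal F}\int(g-h)^+=0$. Its members have integral at most one, and it contains every non-negative function below a member. It is closed under a.e. limits: if $g_k\to g$, then $g$ is integrable by Fatou's lemma, and $\int(g-g_k)^+\to0$ by dominated convergence.

Each $g\in\mathcal S$ is an a.e. limit of functions $\min(g,h_k)$ with $h_k\in\mathcal F$. So (1.1) implies that $\sqrt{gg'}\in\mathcal S$ for all $g,g'\in\mathcal S$. By iteration and passage to the limit, $\mathcal S$ is closed under finite geometric means with positive weights.

Fix $p\in\mathcal P$, and call $g\in\mathcal S$ *optimal* if $\int p\log(p/g)\le\delta_*(p)$. We claim that an optimal $g$ belongs to $\mathcal F$. It is positive, so there are $h_k\in\mathcal F$ and $\epsilon_k\to0$ for which the sets $E_k=\{h_k\ge e^{-\epsilon_k}g\}$ are exhausting. Write

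$$D_{E_k}(p,h_k)=\int_{E_k}p\log\frac pg-\int_{E_k}p\log\frac{h_k}g.$$

The left side has lower limit at least $\delta_*(p)$ by Lemma 1. The first integral has limit at most $\delta_*(p)$, and the last logarithm is at least $-\epsilon_k$. Consequently

$$D_{E_k}(p,h_k)\to\delta_*(p),\qquad\int_{E_k}p\,|\log(h_k/g)|\to0.$$

So $(h_k)$ is minimizing, and a subsequence converges a.e. to $g$. As no mass is lost, $\int g=1$, and Scheffé's lemma gives $g\in\mathcal F$.

There is at most one optimal function. Indeed, if $g$ and $g'$ are optimal, so is $\sqrt{gg'}$. Then $\int\sqrt{gg'}=1$, and $g=g'$.

It now suffices to show that every minimizing sequence $(g_k)$ has a subsequence converging to an optimal function. Take $E_k$ from Lemma 1. After passing to a subsequence, $\sum_kP(E_k^c)<\infty$ and the functions $1_{E_k}\log(p/g_k)$ are bounded in $L_1(P)$. By the theorem of Komlós (1967), the Cesàro means of a further subsequence converge a.s. to an integrable function $\ell$. Fatou's lemma gives $\int p\ell\le\delta_*(p)$.

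Put $g=pe^{-\ell}$ and $G_m=\bigcap_{k\ge m}E_k$. For fixed $m$, the functions

$$u_N=\Big(\prod_{k=m}^Ng_k\Big)^{1/(N-m+1)}$$

belong to $\mathcal S$ and converge a.e. on $G_m$ to $g$. Hence $g1_{G_m}\in\mathcal S$. Letting $m\to\infty$ shows that $g\in\mathcal S$, so $g$ is optimal and is a density. By the arithmetic–geometric mean inequality and Fatou's lemma,

$$\liminf_N\frac1{N-m+1}\sum_{k=m}^N\int\sqrt{g_kg}\ \ge\ \liminf_N\int\sqrt{u_Ng}\ \ge\ \int_{G_m}g.$$

The right side tends to one as $m\to\infty$. Thus $\liminf_kH(g_k,g)=0$, as required. ∎

Under weak compactness, uniqueness alone forces geometric convexity.

**Corollary 1.** *Let $\mathcal F$ be weakly compact in $L_1$, with its positive members dense in it. For every $p\in\mathcal P$, the set $\mathcal F_1(p)$ is non-empty, and the posterior of every admissible prior concentrates a.s. on each of its $\epsilon$-neighborhoods. It is a singleton for all $p\in\mathcal P$ if and only if $\mathcal F$ is geometrically convex.*

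**Proof.** Let $(g_k)$ be minimizing, with sets $E_k$ from Lemma 1. Along a subsequence, $g_k$ converges weakly to some $m\in\mathcal F$. Each $d_\alpha(p,\cdot)$ is convex and $L_1$-continuous, hence weakly lower semicontinuous. Thus $D(p,m)=\delta_*(p)=\delta_1(p)$.

The densities $a_k=(g_k+m)/2$ also converge weakly to $m$, so (2.4) gives $\liminf D_{E_k}(p,a_k)\ge\delta_*(p)$. Therefore

$$0\le\int_{E_k}p\log\frac{a_k}{\sqrt{g_km}}=\tfrac12D_{E_k}(p,g_k)+\tfrac12D_{E_k}(p,m)-D_{E_k}(p,a_k)\to0.$$

It follows that $g_k/m\to1$ in $P$-probability, and $g_k\to m$ by Scheffé's lemma.

Every minimizing sequence thus has a subsequence converging to a point of $\mathcal F_1(p)$. Hence each $\epsilon$-neighborhood of $\mathcal F_1(p)$ contains some $N_{\alpha,\eta}(p)$, and Lemma 3 applies. Also, no mass is lost, and $p$ is regular exactly when $\mathcal F_1(p)$ is a singleton. Theorem 2 completes the proof. ∎

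Statement (a) of Theorem 2 ranges over priors. The next result concerns one given prior.

**Corollary 2.** *Suppose that the members of $\mathcal F$ are positive and that $f/g\le B<\infty$ for all $f,g\in\mathcal F$. Let $\Pi$ be a summable prior with support $\mathcal F$.*

*(i) The posterior converges at every $p\in\mathcal P$, with a stable limit, if and only if $\mathcal F$ is geometrically convex.*

*(ii) In that case, if $p\in\mathcal P$ and $p\ge ch$ for all $h\in\mathcal F$, then*

$$D(p,f)-\delta_1(p)\ge cH^2(f,f_1)\qquad\text{for all }f\in\mathcal F.$$

*(iii) Suppose that, for some $C<\infty$ and $0<\gamma<1$,*

$$\Pi\{f:\|\log(f/g)\|_\infty<\epsilon\}\ge\exp(-C\epsilon^{-\gamma})\qquad\text{for all }g\in\mathcal F,\ 0<\epsilon<1.\tag{3.1}$$

*Then the posterior converges at every $p\in\mathcal P$ if and only if $\mathcal F$ is geometrically convex.*

**Proof.** The model has an integrable envelope, so it does not lose mass. For $p\in\mathcal P$, the function $D(p,\cdot)$ is continuous on $\mathcal F$ by bounded convergence, so $\Pi$ is admissible. By Lemma 3, the limits of the posterior, if they all exist, form a selection. Part (i) follows from Theorem 2.

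For (ii), let $u=\sqrt{ff_1}$ and take $h_k\in\mathcal F$ with $\int(u-h_k)^+\to0$. By bounded convergence, $\int p\{\log(h_k/u)\}^-\to0$. Since $D(p,h_k)\ge\delta_1(p)$,

$$\frac{D(p,f)-\delta_1(p)}2\ge\int p\log\frac{h_k}u\ge\int p\,\frac{(h_k-u)^+}{h_k}-o(1)\ge c\Big(1-\int u\Big)-o(1).$$

Finally, $1-\int u=H^2(f,f_1)/2$.

For (iii), a packing argument and (3.1) show that $\mathcal F$ has entropy $O(\epsilon^{-\gamma})$ for the metric $\|\log(f/g)\|_\infty$. It is therefore compact in that metric, which then induces the Hellinger topology. After removal of a null set, the log-ratios form a $P$-Donsker class, because their bracketing entropy integral is finite (van der Vaart and Wellner (1996, Theorem 2.5.6)).

Suppose that (1.1) fails. By Corollary 1, some $p\in\mathcal P$ has at least two pseudo-true densities. Assume that the posterior converges at $p$, necessarily to some $f_*\in\mathcal F_1(p)$, and let $f'$ be another member of $\mathcal F_1(p)$. Let $\mathbb G_n$ be the empirical process and $V=\{f:\|\log(f/f_*)\|_\infty<r\}$. Bound the denominator of the posterior using (3.1), with $g=f'$ and $\epsilon=n^{-1/(1+\gamma)}$. This gives

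$$\frac{\log\Pi_n(V)}{\sqrt n}\le\sup_{f\in V}\mathbb G_n\log\frac f{f_*}-\mathbb G_n\log\frac{f'}{f_*}+(1+C)\,n^{\gamma/(1+\gamma)-1/2}.$$

The last term tends to zero. The middle term has a centered normal limit with positive variance. By asymptotic equicontinuity, the first is arbitrarily small in probability when $r$ is small and $n$ is large. Hence, for small $r$, $\Pi_n(V)\le1/2$ with probability at least $1/4$ for all large $n$. This is a contradiction. ∎

We now drop every assumption on $\mathcal F$ except closedness. Equip $\mathcal T=\{p\in\Omega:\delta_*(p)<\infty\}$ with the metric

$$\tau(p,q)=H(p,q)+|\delta_*(p)-\delta_*(q)|.$$

Since $\delta_*$ is lower semicontinuous, its graph is a $G_\delta$ subset of $\Omega\times\mathbb R$. So $(\mathcal T,\tau)$ is a Polish space, and Baire's theorem applies.

**Theorem 3.** *For every closed model, the regular densities form a dense $G_\delta$ subset of $(\mathcal T,\tau)$. At each of them the pseudo-true density exists, is unique, and is the limit of the posterior of every admissible prior. In particular, $C_\Pi$ is meagre for every prior $\Pi$.*

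**Proof.** By Lemma 2 and Theorem 1, it suffices to show that each $U_r$ is open and dense. By (2.3), $N_{\alpha,\eta/2}(q)\subseteq N_{\alpha,\eta}(p)$ when $\tau(p,q)$ is small. So $U_r$ is open.

To prove density, fix $p\in\mathcal T$. Take a minimizing sequence $(h_k)$ with sets $E_k$ from Lemma 1, and put $q_k=p1_{E_k}/P(E_k)$. Then $q_k\to p$ and $D(q_k,h_k)\to\delta_*(p)$. Lower semicontinuity and $\delta_*(q_k)\le D(q_k,h_k)$ give $\delta_*(q_k)\to\delta_*(p)$. For any $t\in(0,1)$, we can therefore choose $q\in\mathcal T$ and $f\in\mathcal F$ with

$$\tau(p,q)<t,\qquad D(q,f)\le\delta_*(q)+t^2.$$

Following the idea of Stechkin (1963), move $q$ toward $f$ by setting $m=(1-t)q+tf$. For any density $g$,

$$m\log\frac mg=(1-t)q\log\frac qg+tf\log\frac fg-j,\qquad j=(1-t)q\log\frac qm+tf\log\frac fm.\tag{3.2}$$

Here $j\ge0$, and $J=\int j\le-t\log t-(1-t)\log(1-t)$. Taking $g=f$ gives

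$$\delta_*(m)\le(1-t)\delta_*(q)+t^2-J.\tag{3.3}$$

Let $(g_k)$ be any minimizing sequence at $m$. Its sets from Lemma 1 are also exhausting for $q$ and for $f$. Integrate (3.2) over these sets with $g=g_k$. Apply Lemma 1 to the first term, and (2.4) with $\alpha=1/2$ to the second. This gives

$$\delta_*(m)\ge(1-t)\delta_*(q)+t\limsup_kH^2(f,g_k)-J.\tag{3.4}$$

By (3.3) and (3.4), $\limsup_kH^2(f,g_k)\le t$. Lemma 2 then shows that $m\in U_r$ once $4\sqrt t<r$. The same inequalities give $|\delta_*(m)-\delta_*(q)|\le t\delta_*(q)+t^2+J$, so $\tau(m,p)\to0$ as $t\downarrow0$. ∎

**Remark 1.** With uniformly bounded likelihood ratios, a summable prior with support $\mathcal F$ is admissible at every $p$ with $\delta_1(p)<\infty$. Its posterior then converges on a dense $G_\delta$ set of truths, whatever the shape of the model. In general, (2.2) still has to be checked.

## 4. Examples

We first apply Theorem 2 and its corollaries. We then show what can go wrong without geometric convexity.

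### 4.1. Geometrically convex models

Convex models satisfy (1.1), with $h=(f+g)/2$. They can, however, lose mass. On $[0,1]$, take $\mathcal F=\{f:\int xf(x)\,dx\le1/4\}$ and $p(x)=2x$. For $f\in\mathcal F$,

$$\int p\log(2f)<\int p\,(2f-1)\le0,$$

where the first inequality is strict because $f$ is not identically $1/2$. The bound zero is approached by the members $\tfrac12-\epsilon+(\tfrac12+\epsilon)\epsilon^{-1}1_{[0,\epsilon]}$ of $\mathcal F$. So $\mathcal F_1(p)$ is empty, and the condition on mass cannot be removed from (d).

Next, let $\mathcal F$ be the closure of a family of positive densities that contains $\sqrt{fg}/\int\sqrt{fg}$ along with $f$ and $g$. Examples are exponential families with convex natural parameter sets and the log-concave densities. Condition (1.1) is clear, and no mass is lost. Indeed, suppose that a minimizing sequence has a.e. limit $g$ with $\int g<1$. By Vitali's theorem, $\sqrt{g_kg_l}\to\sqrt{g_kg}$ in $L_1$ as $l\to\infty$. Hence $h_k=\sqrt{g_kg}/\int\sqrt{g_kg}$ belongs to $\mathcal F$. With $E_k$ from Lemma 1, the Cauchy–Schwarz inequality gives

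$$\limsup_kD_{E_k}(p,h_k)\le\delta_*(p)+\tfrac12\log\int g<\delta_*(p),$$

which contradicts that lemma. This is the log-convex case of Csiszár and Matúš (2003).

Geometric convexity also covers models that are neither convex nor log-convex. Let

$$f(x_1,\dots,x_m)=\prod_{i=1}^mg_i(x_i\mid x_1,\dots,x_{i-1}),$$

where the $g_i$ vary independently over classes of positive conditional densities. Each class may be convex, or closed under normalized geometric means. It may also be a regression class $\varphi\{x_i-b(x_1,\dots,x_{i-1})\}$, with $\varphi$ a fixed log-concave density and $b$ in a convex set of functions. In each case the geometric mean of two factors lies below a factor from the same class. Multiplying these bounds gives (1.1) for the closure of the model. If there is an integrable envelope, all the statements of Theorem 2 hold.

### 4.2. One-parameter families

Let $\mathcal F=\{f_\theta:\theta\in[a,b]\}$ be an identifiable family of positive densities. Suppose that $\theta\mapsto\ell_\theta=\log(f_\theta/f_a)$ is twice continuously differentiable into $L_\infty$, with $\ell'_\theta\ne0$ for all $\theta$. Let the prior have a density bounded away from zero.

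**Proposition 1.** *Under these assumptions, the posterior converges at every $p\in\mathcal P$ if and only if the log-likelihood is concave after an increasing change of parameter that does not depend on the observation.*

**Proof.** Corollary 2(iii) applies, and concavity implies (1.1). Conversely, assume (1.1). By compactness, for interior $\theta$ and small $t$ there is $c=c(t)$ with

$$\ell_{\theta+t}+\ell_{\theta-t}\le2\ell_{\theta+c}.$$

Any limit point $c_0$ of $c(t)$ as $t\to0$ satisfies $f_\theta\le f_{\theta+c_0}$, so $c_0=0$. Taylor's formula in $L_\infty$ gives $t^2\ell''_\theta\le2c\,\ell'_\theta+o(t^2+|c|)$. Since $\int f_\theta\ell'_\theta=0$, the function $\ell'_\theta$ takes both signs, which forces $c=O(t^2)$. Passing to a limit, we obtain

$$\ell''_\theta\le\kappa\,\ell'_\theta\qquad\text{for some real }\kappa.\tag{4.1}$$

The set of pairs $(\theta,\kappa)$ satisfying (4.1) is closed, and it is bounded by the same sign argument. The smallest solution $\kappa(\theta)$ is therefore bounded and measurable. Put $A(\theta)=\int_a^\theta\kappa$ and $s(\theta)=\int_a^\theta e^A$. Then $d\ell/ds=e^{-A}\ell'$, which is non-increasing by (4.1). ∎

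For the Cauchy location family, $\ell''_\theta$ is positive near both $x=\theta+2$ and $x=\theta-2$, where $\ell'_\theta$ has opposite signs. So (4.1) fails. However short the parameter interval is, some positive truth prevents the posterior from converging.

### 4.3. A unique pseudo-true density that does not attract the posterior

Let $r_0,r_1,\dots$ be the Rademacher functions on $[0,1]$, which are independent symmetric signs under the uniform distribution. For $0<a<1$,

$$\log(1+ar_k)=b(a)+r_k\operatorname{artanh}a,\qquad b(a)=\tfrac12\log(1-a^2).\tag{4.2}$$

Take $p=1$ and $g_k=1+a_kr_k$, where $a_0=1/2$ and $a_k=1/2+4^{-k}$ for $k\ge1$. Give $g_k$ prior mass $2^{-k-1}$. Distinct members satisfy $H^2(g_k,g_l)\ge1-\sqrt3/2>1/9$. The model is therefore closed, and conditions (3.5) and (3.10) of De Blasi and Walker (2013) hold. Since $D(p,g_k)=-b(a_k)$, we have $\mathcal F_1(p)=\{g_0\}$.

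Let $S_{n,k}=\sum_{i\le n}r_k(X_i)$. Fix $M$, and consider the first $M$ indices $k>\log_2n$. For these indices,

$$\log\frac{\Pi_n\{g_k\}}{\Pi_n\{g_0\}}=\operatorname{artanh}(1/2)\,(S_{n,k}-S_{n,0})+O(\log n).$$

The $M+1$ sums, divided by $\sqrt n$, converge in law to independent standard normal variables. Hence $\limsup_n\Pr(\Pi_n\{g_0\}>\epsilon)\le1/(M+1)$ for every $\epsilon>0$. As $M$ is arbitrary, the posterior mass of the ball of radius $1/3$ around $g_0$ tends to zero in probability.

This contradicts Corollary 1 of that paper. Its proof passes from Kuratowski to Hausdorff convergence of the sublevel sets, a step that can fail without compactness. Corollary 1 above recovers the conclusion for weakly compact models and positive truths.

### 4.4. The set $C_\Pi$

A meagre set can contain every truth of practical interest. The Hölder continuous densities on $[0,1]$ form a $\sigma$-compact subset of $\Omega$, so the next result applies to them.

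**Proposition 2.** *Let $\Sigma$ be a $\sigma$-compact set of densities on $[0,1]$, each with $\int p\log p<\infty$. There is a summable prior, supported on densities between $1/3$ and $2$, such that $\Sigma\subseteq C_\Pi$. Its posterior converges at no $p\in\Sigma$.*

**Proof.** Write $\Sigma=\bigcup_jK_j$ with $K_j$ compact, and put $a_{jk}=4^{-j}(1+1/k)$ for $j,k\ge1$. The integrals $\int pr_n$ tend to zero uniformly on each $K_j$. We can therefore choose distinct indices $n(j,k)$ with

$$\operatorname{artanh}(a_{jk})\,\Big|\int pr_{n(j,k)}\Big|<b(4^{-j})-b(a_{jk})\qquad\text{for all }p\in K_j.$$

By (4.2), for $p\in K_j$ the numbers $\int p\log(1+a_{jk}r_{n(j,k)})$ are below $b(4^{-j})$ and converge to it as $k\to\infty$.

For a sequence $\omega$ of positive integers, define

$$f_\omega=\prod_{j\ge1}\big(1+a_{j\omega_j}r_{n(j,\omega_j)}\big).$$

This is a density between $1/3$ and $2$, and $\int f_\omega r_{n(j,k)}=a_{jk}1\{\omega_j=k\}$. Along a Cauchy sequence of these densities, each $\omega_j$ is thus eventually constant. So $\mathcal F=\{f_\omega\}$ is closed. For $p\in K_j$, any $f_\omega$ can be strictly improved by changing $\omega_j$, and hence $\mathcal F_1(p)$ is empty.

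Let the $\omega_j$ be independent, with $\Pr(\omega_j=k)=2^{-k}$. This prior has support $\mathcal F$. Fixing the first $m$ coordinates gives a partition whose diameters tend to zero uniformly as $m\to\infty$. For this partition, the sum in (2.1) is $(\sum_k2^{-\alpha k})^m<\infty$. The last assertion follows from Remark 1 and Lemma 3. ∎

Finally, consider the request to identify the priors for which $C_\Pi$ is empty. Give the set of priors on $\Omega$ the topology of weak convergence.

**Proposition 3.** *For densities on $[0,1]^2$, no Borel condition on $\Pi$ is equivalent to $C_\Pi=\emptyset$, even among summable discrete priors with uniformly bounded likelihood ratios.*

**Proof.** Enumerate the finite sequences $s=(s_1,\dots,s_m)$ of positive integers by $n(s)$, and put $\theta_s=\sum_{i\le m}2\cdot3^{-(s_1+\dots+s_i)}$. Let $e_\theta(x)\propto e^{\theta x}$ be a density on $[0,1]$. A *tree* $\mathsf T$ is a non-empty set of such sequences that is closed under taking initial segments. Let $\Pi_{\mathsf T}$ put mass proportional to $2^{-n(s)}$ on each of the densities

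$$e_{\theta_s}(x)\,\{1\pm r_{n(s)}(y)/2\},\qquad s\in\mathsf T.$$

These densities are at least $1/2$ apart in $L_1$, so they form the support. The prior is summable, and $\mathsf T\mapsto\Pi_{\mathsf T}$ is continuous for the product topology on trees.

By (4.2), minimizing the divergence from $p$ amounts to maximizing

$$\int p\log e_{\theta_s}+\operatorname{artanh}(1/2)\,\Big|\int pr_{n(s)}\Big|$$

over $s\in\mathsf T$. The first term is continuous in $\theta_s$. The second is non-negative and tends to zero along any sequence of distinct $s$. So the maximum is attained if $\Theta=\{\theta_s:s\in\mathsf T\}$ is closed. If instead $\theta\in\overline\Theta\setminus\Theta$, it is not attained for $p(x,y)=e_\theta(x)$.

Convergence in the ternary Cantor set is digitwise. A limit point of $\Theta$ with finitely many non-zero digits belongs to $\Theta$. The limit points with infinitely many non-zero digits correspond exactly to the infinite branches of $\mathsf T$. Thus $C_{\Pi_{\mathsf T}}$ is empty if and only if $\mathsf T$ has no infinite branch. The set of such trees is not Borel (Kechris (1995, Theorem 27.1)). ∎

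## 5. Discussion

Bare existence of pseudo-true densities at all truths admits no Borel criterion. The property needed for inference, convergence of the posterior, does have a simple one. In the setting of Theorem 2, and whenever (2.5) holds, it is equivalent to (1.1), which involves neither the truth nor the prior. When (1.1) fails, the irregular truths are still meagre, although they may include all smooth densities.

Three limitations should be noted. Theorem 2 concerns positive truths, since otherwise the data carry no direct information about a density outside the support of $p$. The priors that witness non-convergence in Theorem 1 need not have full support, and our statements about a given prior use the extra assumptions of Corollary 2. Finally, we have not shown that uniqueness at all truths implies (1.1) without stability or weak compactness. For the Gaussian sequence model $N(\theta,I)$, with $\theta$ in a closed set $A\subseteq\ell_2$, the pseudo-true parameters are the points of $A$ nearest to the true mean. Such an implication would therefore contain the Chebyshev set problem of Klee (1961), which we do not address.

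## Appendix

**Proof of Lemma 1.** Put $\ell=\log(p/f)$ and $\phi_\alpha(x)=(1-e^{-\alpha x})/\alpha$, so that $d_\alpha(p,f)=\int\phi_\alpha(\ell)\,dP$. The bounds $\phi_\alpha(x)\le x$ and $\phi_\alpha(x)\le1/\alpha$ give (2.4). This implies the statement about the lower limit and the "if" part of the last assertion.

For $x\ge0$, we have

$$\phi_\alpha(x)\ge(1-\sqrt\alpha)\min(x,\alpha^{-1/2}),\qquad\phi_\alpha(-x)\ge-x-\alpha e^x.$$

Also $\int\ell^-dP\le1$ and $\int e^{\ell^-}dP\le2$. Hence

$$d_\alpha(p,f)\ge(1-\sqrt\alpha)\int\min(\ell^+,\alpha^{-1/2})\,dP-\int\ell^-\,dP-2\alpha.\tag{A.1}$$

If $(g_k)$ is minimizing, choose $\alpha_k\to0$ so slowly that $\limsup d_{\alpha_k}(p,g_k)\le\delta_*(p)$. Put $E_k=\{\log(p/g_k)\le\alpha_k^{-1/2}\}$. The first integral in (A.1) stays bounded along this sequence. So $P(E_k^c)=O(\sqrt{\alpha_k})$ and $\limsup D_{E_k}(p,g_k)\le\delta_*(p)$. ∎

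**Proof of Lemma 2.** If $p\notin U_r$, choose $g_k,g_k'\in N_{1/k,1/k}(p)$ at distance at least $r/2$. Both sequences are minimizing. So is the sequence that alternates between them, and therefore $p$ is not regular. If $p$ belongs to every $U_r$, each minimizing sequence is Cauchy, because it eventually lies in each $N_{\alpha,\eta}(p)$. It then converges in $\mathcal F$.

For regular $p$, alternation shows that all minimizing sequences have the same limit $f_1$. By (2.3), $d_\alpha(p,f_1)\le\delta_*(p)$ for all $\alpha$. Thus $D(p,f_1)=\delta_*(p)=\delta_1(p)$. Any member of $\mathcal F_1(p)$ defines a constant minimizing sequence, so it equals $f_1$. ∎

**Proof of Lemma 3.** Write $\delta_1=\delta_1(p)$. It suffices to treat $A=\{f:d_\alpha(p,f)\ge\delta_1+3\eta\}$. Partition $A$ into sets $A_j$ of $L_1$-diameter at most $(\alpha\eta)^{1/\alpha}$, with $\sum_j\Pi(A_j)^\alpha<\infty$. By (2.3), every mixture $g$ of members of $A_j$ satisfies

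$$h_\alpha(p,g)\le1-\alpha(\delta_1+2\eta)\le e^{-\alpha(\delta_1+2\eta)}.$$

Let $L_{n,j}=\int_{A_j}R_n\,d\Pi$. Then $L_{n+1,j}=L_{n,j}\,g(X_{n+1})/p(X_{n+1})$, where $g$ is such a mixture and depends only on $X_1,\dots,X_n$. By induction,

$$\mathbb E\Big(\sum_jL_{n,j}\Big)^\alpha\le\sum_j\mathbb EL_{n,j}^\alpha\le e^{-n\alpha(\delta_1+2\eta)}\sum_j\Pi(A_j)^\alpha.$$

Markov's inequality and the Borel–Cantelli lemma give $\int_AR_n\,d\Pi\le e^{-n(\delta_1+\eta)}$ for all large $n$, a.s. By (2.2), the strong law, Fubini's theorem, and Fatou's lemma, $e^{n(\delta_1+\eta)}\int R_n\,d\Pi\to\infty$ a.s. Hence $\Pi_n(A)\to0$.

If $f_*\in\mathcal F\setminus\mathcal F_1(p)$, then $d_\alpha(p,f_*)>\delta_1$ for some $\alpha$. By (2.3), a neighborhood of $f_*$ has posterior probability tending to zero, so $f_*$ is not a limit. ∎
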